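\documentclass[conference,a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Bc}{\mathcal{B}}

\begin{document}

\title{On the Worst-Case Price of Scalable Information Bottleneck:
Unbounded at Equal Rates, Logarithmic under Rate Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the scalable information bottleneck, an encoder sends nested descriptions of an observation, and every stage predicts a hidden source under logarithmic loss. For the binary symmetric and scalar Gaussian models solved by Mahvari, Kobayashi and Zaidi, each stage is as good as the best single-stage code of the same rate. In this paper, we determine how far this extends to general finite alphabets. We measure a stage by its deficit, the relevant information that it fails to retain. First, we show that two-stage coding can be forced to multiply the deficit by an arbitrarily large factor, even when source and observation are ternary. Then, we allow each cumulative rate $r$ to grow to $r+\epsilon(1+r)$ nats. For any number $T\ge2$ of stages, the worst-case factor is $(1-o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. For two stages and at most $C\ge3$ source classes, it has order $\min\{\sqrt{\ln(C/\epsilon)},\ln(1/\epsilon)\}$. Finally, for $T$ layers of equal rate, with one extra layer granted to each stage, the worst-case factor is $(1-o(1))\ln T$.
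\end{abstract}

\section{Introduction}
The Information Bottleneck (IB) method \cite{tishby} compresses an observation $Y$ into a description $U$ that predicts a source (label) $X$. Its cost is the complexity $I(Y;U)$ and its benefit is the relevance $I(X;U)$. When decoders with different budgets share one encoder, each description should extend the previous one. Mahvari, Kobayashi and Zaidi \cite{mkz} studied this \emph{scalable information bottleneck} and computed its relevance-complexity region for a binary symmetric and a scalar Gaussian model. In both cases every stage reaches the single-stage IB curve at its cumulative rate. These two models are thus successively refinable in the sense of \cite{ec}.

We ask how much of this conclusion survives for an arbitrary finite pair $(X,Y)$. We measure a description by its \emph{deficit} $I(X;Y)-I(X;U)$. This is the excess logarithmic loss caused by compression, and it is the distortion used in \cite{tishby}. The \emph{price of scalability} is the factor by which nested descriptions must exceed the best single-stage deficits.

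Our main contribution is a pair of examples. The first has $|\Xc|=|\Yc|=3$ and shows that the price at equal rates is unbounded already for two stages. The second is built from secret sharing. It forces a price of $(1-o(1))\ln(1/\epsilon)$ even if every cumulative rate $r$ may be raised to $r+\epsilon(1+r)$. Then, we match the examples by two coding schemes. This determines the worst-case price to first order for every $T\ge2$. For $T=2$, it also determines, up to absolute constants, the joint dependence on $\epsilon$ and on the number $C\geq3$ of classes. Finally, we apply the results to the symmetric-rate codes used in the numerical examples of \cite{mkz}.

Exact refinability under logarithmic loss is known when $X=Y$ \cite{nw}. A Markov condition for it appears in the multi-layer IB \cite{ypg}, and a vector Gaussian model with side information is treated in \cite{mkz2}. The work closest to ours is by Charvin, Catenacci Volpi and Polani \cite{ccp}. They prove refinability for binary pairs, jointly Gaussian pairs and deterministic labels. For other discrete pairs they find numerically that the loss, measured by unique information, is typically low. Under squared error, all sources are nearly refinable, with a bounded additive rate loss \cite{lb,fe}. Stiles and Wornell \cite{sw} obtain unbounded deficit ratios, but from a mismatched training objective, with no nesting constraint. We know of no earlier example in which nesting alone forces an unbounded ratio.

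Our two schemes start from known ideas. The first uses one family of nested test channels for all rates, as in \cite{lb}, together with the rate-distortion bound on the information carried by a sample \cite{yb,jzv}. The second regenerates a coarse description from a fine one. Tavakoli and Bose \cite{tb} use this step to bound, additively, the loss from compressing a fixed representation.

We use the following notation. All alphabets are finite and information is measured in nats. We write $[T]=\{1,\dots,T\}$ and $U^t=(U_1,\dots,U_t)$. The Kullback--Leibler divergence is $\KL$, and $h_b$ is the binary entropy function. The relation $f\lesssim g$ means that $f\le cg$ for an absolute constant $c$, and $f\asymp g$ means that $f\lesssim g\lesssim f$. Constants in $O(\cdot)$ are also absolute.

\section{Problem Formulation}
Let $(X,Y)\in\Xc\times\Yc$ be the source and the observation, and let $p_y=P_{X|Y=y}$. A \emph{description} is a random variable $U$ such that $X-Y-U$ is a Markov chain. By \cite[Theorem 1]{mkz}, which specializes \cite[Theorem 1]{td}, the relevance-complexity region of the $T$-scalable IB consists of the tuples $(R_1,\dots,R_T,\Delta_1,\dots,\Delta_T)$ such that
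\begin{align}\label{eq:region}
\sum_{l=1}^tR_l\ge I(Y;U^t),\qquad \Delta_t\le I(X;U^t),\qquad\forall t\in[T],
\end{align}
for some description $U^T$. We therefore work with single-letter descriptions throughout.

The deficit of a description $U$ is
\begin{align}\label{eq:deficit}
\D(U)=I(X;Y)-I(X;U)=I(X;Y|U)=\min_{q}\EE\,\KL(p_Y\|q_U),
\end{align}
where the minimum is over predictors that assign a pmf $q_u$ on $\Xc$ to each value $u$. The best single-stage deficit at rate $r$ is
\[
\D^*(r)=\min\{\D(U):I(Y;U)\le r\}.
\]
Fix $T$ and an overhead $\epsilon\ge0$. We call $b\ge1$ \emph{admissible} for $(X,Y)$ if, for all cumulative rates $0\le r_1\le\dots\le r_T$, there is a description $U^T$ with
\begin{align}\label{eq:admissible}
I(Y;U^t)\le r_t+\epsilon(1+r_t),\qquad \D(U^t)\le b\,\D^*(r_t),\qquad\forall t\in[T].
\end{align}
For the binary example of \cite{mkz}, the factor $b=1$ is admissible with $\epsilon=0$.

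The price $b_T(\epsilon,C)$ is the infimum of the factors that are admissible for every pair with $|\Xc|\le C$. It is nondecreasing in $T$ and in $C$. We put $b_T(\epsilon)=\sup_Cb_T(\epsilon,C)$.

\section{Price of $T$-Scalable Information Bottleneck}\label{sec:main}
This section states the main result and proves its upper bounds.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Let $T=2$ and $\epsilon=0$. For every finite $b$ there is a pair with $|\Xc|=|\Yc|=3$ for which $b$ is not admissible.
\item[(ii)] For all $T\ge2$ and $0<\epsilon\le1/2$,
\begin{align}\label{eq:sharp}
\ln\frac1\epsilon-4\ln\ln\frac1\epsilon-O(1)\;\le\; b_T(\epsilon)\;\le\;(1+\epsilon)\ln\Big(1+\frac1\epsilon\Big).
\end{align}
\item[(iii)] For all $C\ge3$ and $0<\epsilon\le1/2$,
\begin{align}\label{eq:classes}
b_2(\epsilon,C)\asymp\min\Big\{\sqrt{\ln\frac C\epsilon},\ \ln\frac1\epsilon\Big\}.
\end{align}
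\end{enumerate}
\end{theorem}

\begin{remark}
The upper bound in \eqref{eq:sharp} uses only the multiplicative overhead $\epsilon r_t$, and the square-root upper bound in \eqref{eq:classes} uses only the additive overhead $\epsilon$. The lower bounds hold when both are granted. We do not determine the price for $C=2$ with an arbitrary observation, nor the exact dependence on $C$ when $T\ge3$.
\end{remark}

Part (i) and the lower bounds are proved in Section \ref{sec:examples}.

\begin{proof}[Proof of the upper bounds]
Step 1 proves the upper bound in \eqref{eq:sharp}. Step 2 proves that $b_2(\epsilon,C)\lesssim\sqrt{\ln(C/\epsilon)}$. Together they give the upper bound in \eqref{eq:classes}.

\medskip\noindent
{\bf Step 1:} The encoder draws labels $\tilde X_1,\tilde X_2,\dots$ independently from $p_Y$. Let $W_n=(\tilde X_1,\dots,\tilde X_n)$ and $W_\infty=p_Y$, and put
\[
g_n=I(Y;W_n),\qquad d_n=\D(W_n),\qquad 0\le n\le\infty .
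\]
Then $g_0=0$, $d_0=I(X;Y)$ and, by the chain rule, $g_{n+1}=g_n+d_n$. The variable $p_Y$ takes finitely many values and can be estimated consistently from $W_n$. Hence $(g_n,d_n)\to(g_\infty,d_\infty)=(H(W_\infty),0)$.

Let $U$ attain $\D^*(r)$ and be independent of the labels given $Y$. Then
\begin{align}\label{eq:sample}
g_n\le I(Y;U)+I(Y;W_n|U)\stackrel{(a)}{\le} r+n\D^*(r),
\end{align}
where (a) holds because $H(W_n|U)\le nH(X|U)$ and $H(W_n|Y,U)=nH(X|Y)$.

Let $\Gamma$ be the lower convex envelope of the points $(g_n,d_n)$, $0\le n\le\infty$, extended by zero beyond $g_\infty$. We claim that for any $0\le\rho_1\le\dots\le\rho_T$ there is a description with
\begin{align}\label{eq:nested}
I(Y;U^t)\le\rho_t,\qquad\D(U^t)=\Gamma(\rho_t),\qquad\forall t\in[T].
\end{align}
The graph of $\Gamma$ over $[0,g_\infty]$ is a polygonal line whose vertices are among the points $(g_n,d_n)$, in increasing order of $n$. If $\rho_t<g_\infty$, choose a random index $\nu_t$ among the two endpoints of the edge above $\rho_t$, so that $\EE g_{\nu_t}=\rho_t$. Otherwise let $\nu_t=\infty$. Make all these choices by thresholding one independent uniform variable, so that $\nu_1\le\dots\le\nu_T$. With $U_t=(\nu_t,W_{\nu_t})$ we have $I(Y;U^t)=\EE g_{\nu_t}$ and $\D(U^t)=\EE d_{\nu_t}$. This proves \eqref{eq:nested}.

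It remains to show that, for all $r\ge0$ and $\epsilon>0$,
\begin{align}\label{eq:Gamma}
\Gamma\big((1+\epsilon)r\big)\le(1+\epsilon)\ln\Big(1+\frac1\epsilon\Big)\D^*(r).
\end{align}
For $r=0$ this follows from $\Gamma(0)=\D^*(0)$ and $(1+\epsilon)\ln(1+1/\epsilon)\ge1$. It is also clear when the left side vanishes.

So fix $\rho>0$ with $\Gamma(\rho)>0$. A supporting line of $\Gamma$ at $\rho$ has a slope $-s<0$. With $a=\Gamma(\rho)+s\rho$, it gives
\[
d_n\ge a-sg_n,\qquad\forall n,
\]
and in particular $a\le d_0$. By data processing, $d_n\ge d_0-g_n$ for all $n$, and so $\Gamma(\rho)\ge d_0-\rho$. The last two facts imply $s\le1$. We can therefore iterate $g_{n+1}\ge a+(1-s)g_n$ and use \eqref{eq:sample} to obtain
\[
s\big(r+n\D^*(r)\big)\ge sg_n\ge a\big(1-(1-s)^n\big).
\]
Average these inequalities for $n$ and $n+1$ with weights $1-\theta$ and $\theta$. Since $(1-s)^n(1-\theta s)\le e^{-s(n+\theta)}$, we get
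\begin{align}\label{eq:key}
sr+z\,\D^*(r)\ge\big(\Gamma(\rho)+s\rho\big)(1-e^{-z}),\qquad\forall z\ge0 .
\end{align}
Take $\rho=(1+\epsilon)r$ and $z=\ln(1+1/\epsilon)$. Then $1-e^{-z}=1/(1+\epsilon)$, the terms in $s$ cancel, and \eqref{eq:Gamma} follows.

\medskip\noindent
{\bf Step 2:} We first derive a substitute for the triangle inequality. It rests on the familiar comparison of divergence with Hellinger distance up to a logarithm (see, e.g., \cite{yb}). For scalars let $\phi(a,q)=a\ln(a/q)-a+q$ and $\Psi_q(x)=x\ln(e+x/q)$. Then
\[
\phi(a,q)\asymp\Psi_q\big((\sqrt a-\sqrt q)^2\big),\qquad a\ge0,\ q>0 .
\]
Indeed, the ratio of the two sides depends only on $a/q$. It is continuous and positive on $[0,\infty)\setminus\{1\}$, tends to $2$ at $1$, and tends to $1$ at infinity.

The function $\Psi_q$ is increasing and satisfies $\Psi_q(4x)\le10\Psi_q(x)$. With $x=(\sqrt a-\sqrt{a'})^2$ we also have $(\sqrt a-\sqrt q)^2\le4\max\{x,(\sqrt{a'}-\sqrt q)^2\}$. Applying these facts with $q+u$ in place of $q$, where $q\geq0$ and $u>0$, gives
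\begin{align}\label{eq:scalar}
\phi(a,q+u)\lesssim\phi(a',q+u)+\Psi_{q+u}(x)\le\phi(a',q)+u+x\ln(e+x/u).
\end{align}
Now let $p,p',q$ be pmfs on $\Xc$, let $\tau>0$, and let $q^\tau$ be the pmf proportional to $q+\tau/C$. Since $\ln z\le z-1$, we have $\KL(p\|q^\tau)\le\sum_x\phi(p(x),q(x)+\tau/C)$. Summing \eqref{eq:scalar} over $\Xc$ yields
\begin{align}\label{eq:triangle}
\KL(p\|q^\tau)\lesssim\KL(p'\|q)+\tau+G\ln(e+CG/\tau),\qquad G=\|\sqrt p-\sqrt{p'}\|_2^2 .
\end{align}

Let $U$ and $V$ attain $D_1=\D^*(r_1)$ and $D_2=\D^*(r_2)$, and put $\lambda=\ln(C/\epsilon)\geq1$. If $D_1\le\sqrt\lambda D_2$, then sending $U$ and no refinement achieves the factor $\sqrt\lambda$. Assume from now on that $D_2<D_1/\sqrt\lambda$.

The encoder draws $V$ from $Y$, then $Y'\sim P_{Y|V}(\cdot|V)$, and then $U'\sim P_{U|Y}(\cdot|Y')$. Thus $Y-V-Y'-U'$ is a Markov chain. The pairs $(Y',V)$ and $(Y',U')$ have the laws of $(Y,V)$ and $(Y,U)$. Hence
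\begin{align}\label{eq:rates}
I(Y;U')\le I(Y';U')\le r_1,\qquad I(Y;U',V)=I(Y;V)\le r_2 .
\end{align}
With $q_u=P_{X|U=u}$, we also have $\EE\,\KL(p_{Y'}\|q_{U'})=D_1$. Let $G=\|\sqrt{p_Y}-\sqrt{p_{Y'}}\|_2^2$. Passing through $P_{X|V}$ and using $\|\sqrt p-\sqrt q\|_2^2\le\KL(p\|q)$, we find $\EE G\le4D_2$. If $D_2=0$, then $p_Y=p_{Y'}$ almost surely, and $(U',V)$ achieves the factor $1$.

If $D_2>0$, the encoder also reports the size of $G$ when it is unusually large. Let $\kappa=1+4/\epsilon^2$. Let $J$ be the least integer $j\ge0$ with $G\le4D_2\kappa^{j+1}$, and let $\tau=4D_2\kappa^J$. Then
\[
G/\tau\le\kappa,\qquad\tau\le4D_2+G .
\]
Markov's inequality gives $\Pr(J\ge j)\le\kappa^{-j}$ for $j\ge1$, so $\EE J\le\mu=\epsilon^2/4$. The geometric law maximizes entropy for a given mean, and therefore
\[
H(J)\le\ln(1+\mu)+\mu\ln(1+1/\mu)\le\mu+\sqrt\mu\le\epsilon .
\]
Take $U_1=(U',J)$ and $U_2=V$. By \eqref{eq:rates}, the cumulative rates are at most $r_1+\epsilon$ and $r_2+\epsilon$. Clearly $\D(U^2)\le D_2$. At the first stage,
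\[
\D(U_1)\stackrel{(a)}{\le}\EE\,\KL(p_Y\|q_{U'}^\tau)
\stackrel{(b)}{\lesssim}D_1+D_2+D_2\ln(e+C\kappa)
\lesssim D_1+\lambda D_2\lesssim\sqrt\lambda\,D_1,
\]
where (a) follows from \eqref{eq:deficit} and (b) from \eqref{eq:triangle}.
\end{proof}

\begin{remark}
Large prices occur only near full relevance. If $\D^*(r)>0$, take $\rho=r$ and $z=\ln(d_0/\D^*(r))$ in \eqref{eq:key}, and use $a\le d_0$. This gives
\[
\Gamma(r)\le\D^*(r)\Big(1+\ln\frac{I(X;Y)}{\D^*(r)}\Big).
\]
So the factor $b$ is achievable without overhead whenever $\D^*(r_t)\ge e^{1-b}I(X;Y)$ for all $t$.
\end{remark}

\section{Examples}\label{sec:examples}
Each example has two functions $F$ and $S$ of $Y$, with $H(F)\le H(S)$, that are good single-stage descriptions. We call a description $(U_1,U_2)$ an \emph{$(\eta,b)$-match} if
\begin{subequations}
\begin{align}
I(Y;U_1)&\le H(F)+\eta, & \D(U_1)&\le b\,\D(F),\\
I(Y;U^2)&\le H(S)+\eta, & \D(U^2)&\le b\,\D(S).
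\end{align}
\end{subequations}
Suppose that $b$ is admissible for $T=2$ and that
\begin{align}\label{eq:eta}
\epsilon\big(1+H(S)\big)\le\eta .
\end{align}
Then an $(\eta,b)$-match exists: take $r_1=H(F)$ and $r_2=H(S)$ in \eqref{eq:admissible}. This does not require $F$ or $S$ to be optimal.

In both examples, the second stage must spend almost all of its rate on $S$, while the first stage can save rate cheaply only by using information outside $S$. The next lemma turns this conflict into a bound.

\begin{lemma}\label{lem:converse}
Let $\alpha,\beta,\gamma,\zeta\ge0$, and suppose that every description $V$ satisfies
\begin{subequations}
\begin{align}
H(S|V)&\le\alpha\,\D(V),\label{eq:C1}\\
H(S|V)&\le\beta\,\D(V)+\gamma\,I(Y;V|S)+\zeta .\label{eq:C2}
\end{align}
\end{subequations}
If an $(\eta,b)$-match exists, then
\begin{align}\label{eq:converse}
b\,\big(\beta\,\D(F)+\alpha\gamma\,\D(S)\big)\ge H(S)-H(F)-(1+\gamma)\eta-\zeta .
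\end{align}
\end{lemma}
\begin{proof}
Since $S$ is a function of $Y$, every $V$ satisfies $I(Y;V)=H(S)-H(S|V)+I(Y;V|S)$. With $V=U^2$ and \eqref{eq:C1}, this gives
\[
I(Y;U_1|S)\le I(Y;U^2|S)\le\eta+H(S|U^2)\le\eta+\alpha b\,\D(S).
\]
With $V=U_1$ it gives $H(S|U_1)\ge H(S)-H(F)-\eta$. Substitute both bounds into \eqref{eq:C2} for $V=U_1$.
\end{proof}

We will twice use the elementary inequality
\begin{align}\label{eq:elementary}
x\ln(c/x)\le c/e,\qquad x\ge0,\ c>0 .
\end{align}

\subsection{Ternary Example}
Fix an integer $k\ge2$ and let $\Xc=\Yc=\{0,1,2\}$. Put $w=e^{-2k^2}$ and
\[
P_Y(1)=e^{-k^2},\qquad P_Y(2)=w,\qquad P_Y(0)=1-e^{-k^2}-w .
\]
The conditional laws of the source are
\[
p_0=\big(\tfrac12,0,\tfrac12\big),\qquad
p_1=\big(0,\tfrac12,\tfrac12\big),\qquad
p_2=\big(0,\tfrac1k,1-\tfrac1k\big).
\]
Let $F=\mathbf 1\{Y=1\}$ and $S=\mathbf 1\{Y\ne0\}$. Thus $F$ merges the rare symbol $2$ with $0$, and $S$ merges it with $1$. Each merger is cheap, but confusing $0$ with $1$ is expensive.

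\begin{proposition}\label{prop:ternary}
For this pair, $H(F)\le H(S)$. If a $(w,b)$-match exists, then
\begin{align}\label{eq:ternary}
b\ge\frac{k^2-8}{10k+8}.
\end{align}
\end{proposition}
\begin{proof}
We first evaluate $F$ and $S$, and then verify the hypotheses of Lemma \ref{lem:converse}.

\medskip\noindent
{\bf Step 1:} By concavity of $h_b$,
\begin{align}\label{eq:tgap}
H(S)-H(F)\ge w\,h_b'(e^{-k^2}+w)=w\ln\frac{1-e^{-k^2}-w}{e^{-k^2}+w}\ge(k^2-1)w .
\end{align}
Given $S$, predict $p_S$. Then \eqref{eq:deficit} gives $\D(S)\le w\,\KL(p_2\|p_1)\le w\ln2$.

Given $F=1$, predict $p_1$. Given $F=0$, predict $q=(1-w)p_0+wp_2$. We have $\KL(p_0\|q)\le-\ln(1-w)\le w/(1-w)$ and $P_Y(0)\le1-w$. Since $q(1)=w/k$ and $q(2)\ge1/2$, we also have $\KL(p_2\|q)\le\frac1k\ln\frac1w+\ln2\le2k+1$. Hence
\begin{align}\label{eq:tdef}
\D(F)\le(2k+2)w,\qquad\D(S)\le w .
\end{align}

\medskip\noindent
{\bf Step 2:} Let $V$ be any description. Put $\pi_y(v)=P_{Y|V}(y|v)$ and
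\[
H_y=\EE\big[-\mathbf 1\{Y=y\}\ln P_{S|V}(S|V)\big],
\]
so that $H(S|V)=H_0+H_1+H_2$. Fix $v$ and write $\bar p=\sum_y\pi_yp_y$. For each $x$, the log-sum inequality gives
\[
\sum_y\pi_yp_y(x)\ln\frac{p_y(x)}{\bar p(x)}\ge\bar p(x)\ln\frac1{\sum_{y:\,p_y(x)>0}\pi_y}.
\]
For $x=0,1,2$ the right side equals, respectively,
\[
\frac{\pi_0}2\ln\frac1{\pi_0},\qquad
\Big(\frac{\pi_1}2+\frac{\pi_2}k\Big)\ln\frac1{\pi_1+\pi_2},\qquad 0 .
\]
Summing over $x$ and averaging over $v$, we obtain
\begin{align}\label{eq:tlower}
\D(V)\ge\tfrac12H_0+\tfrac12H_1+\tfrac1kH_2 .
\end{align}
So \eqref{eq:C1} holds with $\alpha=k$.

To prove \eqref{eq:C2}, let $\Bc=\{v:\pi_2(v)>\pi_1(v)\}$ and $\theta=\Pr(V\in\Bc\,|\,Y=2)$. The values $v\notin\Bc$ contribute at most $H_1$ to $H_2$. Therefore
\begin{align}\label{eq:H2}
H_2\le H_1+\sum_{v\in\Bc}P_V(v)\pi_2(v)\Big(\ln\frac1w+\ln\frac w{\pi_2(v)}\Big)
\stackrel{(a)}{\le}H_1+2k^2w\theta+\frac we,
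\end{align}
where (a) follows from \eqref{eq:elementary}. By the definition of $\Bc$, we have $\Pr(V\in\Bc,S=1)\le2w$, and so $\Pr(V\in\Bc\,|\,S=1)\le2e^{-k^2}$. Consequently,
\begin{align}\label{eq:theta}
I(Y;V|S)\ge w\,\KL(P_{V|Y=2}\|P_{V|S=1})
\stackrel{(b)}{\ge}w\big(\theta(k^2-\ln2)-\ln2\big)\ge w(k^2\theta-2\ln2),
\end{align}
where (b) follows from data processing applied to the event $\{V\in\Bc\}$. Combining \eqref{eq:tlower}--\eqref{eq:theta} with $4\ln2+1/e<4$ gives
\[
H(S|V)\le H_0+2H_1+2I(Y;V|S)+4w\le4\D(V)+2I(Y;V|S)+4w .
\]
This is \eqref{eq:C2} with $(\beta,\gamma,\zeta)=(4,2,4w)$. With $\eta=w$, \eqref{eq:tgap} and \eqref{eq:tdef}, Lemma \ref{lem:converse} gives $b(10k+8)w\ge(k^2-8)w$.
\end{proof}

\subsection{Secret-Sharing Example}
The ternary example forces a price of order $k$ against an overhead of order $e^{-2k^2}$. We now force such a price against an overhead that is only exponentially small in $k$.

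Fix positive integers $k,L,m$ with $m\le Lk$, and put
\[
M=2^k,\qquad\Lambda=\ln M,\qquad N=L(M-1),\qquad K=N+4 .
\]

\emph{The observation.} Let $F=(F_{i,a})$ be an array with rows $i\in[L]$, columns $a\in\FF_2^k$ and entries in $\FF_2^m$. It is uniform among the arrays whose $L$ row sums coincide. The common row sum $Z\in\FF_2^m$ is the \emph{secret}, so each row is an additive sharing of $Z$. Let $A=(A_1,\dots,A_L)$ be uniform on $(\FF_2^k)^L$ and independent of $F$. The observation is $Y=(A,F)$.

Call the $N$ cells $(i,a)$ with $a\ne A_i$ \emph{open}, and let $S$ consist of $A$ and the entries of the open cells. The remaining entries are
\begin{align}\label{eq:closed}
F_{i,A_i}=Z+\sum_{a\ne A_i}F_{i,a}.
\end{align}
So, given $A$, the map from $F$ to the open entries and $Z$ is a bijection onto $(\FF_2^m)^{N+1}$. It follows that $Z$ is uniform and independent of $S$, that $Y$ is equivalent to $(S,Z)$, and that
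\begin{align}\label{eq:sgap}
H(S)=L\Lambda+Nm\ln2,\qquad H(S)-H(F)=L\Lambda-m\ln2\ge0 .
\end{align}

\emph{The source.} Let a superscript $(j)$ denote the $j$th bit of a vector in $\FF_2^m$. For $j\in[m]$ define the syndrome
\[
\Sigma_j=\Big(Z^{(j)},\ \sum_aF_{1,a}^{(j)}\,a,\ \dots,\ \sum_aF_{L,a}^{(j)}\,a\Big)\in\FF_2^{1+Lk}.
\]
It is a function of $F$. By \eqref{eq:closed}, there is also a function $\sigma_j$ such that
\begin{align}\label{eq:syndrome}
\Sigma_j=\sigma_j(S)+Z^{(j)}\cdot(1,A).
\end{align}
With probability $N/K$, let $X=(Q,F_Q)$, where $Q$ is a uniformly chosen open cell. With probability $4/K$, let $X=(j,\Sigma_j)$, where $j$ is uniform on $[m]$. The two kinds of label use disjoint alphabets, so
\begin{align}\label{eq:alphabet}
|\Xc|\le LM2^m+m2^{1+Lk}.
\end{align}
The description $F$ saves rate by omitting $A$, and $S$ saves rate by omitting $Z$. The product in \eqref{eq:syndrome} makes it expensive to omit both.

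\begin{proposition}\label{prop:secret}
If an $(\eta,b)$-match exists for this pair, then
\begin{align}\label{eq:secret}
b\ge\frac{\Lambda-(m\ln2+\eta+1)/L-2\Lambda\eta/m}{1+6\Lambda(\Lambda+2)/m}.
\end{align}
\end{proposition}
\begin{proof}
We compute the deficit of an arbitrary description $V$, and then verify \eqref{eq:C1} and \eqref{eq:C2}.

\medskip\noindent
{\bf Step 1:} For a pmf $\pi$ on $\FF_2^k$ let $\Phi(\pi)=-\sum_a(1-\pi_a)\ln(1-\pi_a)$. We have $H(Q|Y,V)=\ln N$ and
\[
\Pr(Q=(i,a)\,|\,V)=\frac{1-P_{A_i|V}(a|V)}N .
\]
Hence $N\,I(Q;Y|V)=\sum_i\EE\,\Phi(P_{A_i|V})$. The kind of label and the index $j$ are independent of $(Y,V)$, so the chain rule gives
\begin{align}\label{eq:decomposition}
K\D(V)=\sum_{i=1}^L\EE\,\Phi(P_{A_i|V})+N\,H(F_Q|Q,V)+\frac4m\sum_{j=1}^mH(\Sigma_j|V).
\end{align}
All three terms are nonnegative. For $V=F$ only the first is nonzero, and it equals $L(M-1)\ln\frac M{M-1}\le L$. For $V=S$ only the last is nonzero, and it equals $4\ln2$ by \eqref{eq:syndrome}. Thus
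\begin{align}\label{eq:sdef}
K\D(F)\le L,\qquad K\D(S)\le3 .
\end{align}

\medskip\noindent
{\bf Step 2:} Given $A$, the cell $Q$ is uniform on the $N$ open cells and independent of $(F,V)$. Subadditivity of entropy therefore gives
\begin{align}\label{eq:open}
N\,H(F_Q|Q,V)\ge N\,H(F_Q|Q,A,V)\ge H(S|A,V).
\end{align}
For a pmf $\pi$ let $\delta=1-\max_a\pi_a$. Keeping one term of $\Phi$ shows that $\Phi(\pi)\ge\delta\ln(1/\delta)$. Also $\Phi(\pi)\ge\sum_a\pi_a(1-\pi_a)\ge\delta$. By Fano's inequality,
\[
H(\pi)\le h_b(\delta)+\delta\Lambda\le\delta\ln(1/\delta)+\delta+\delta\Lambda\le(\Lambda+2)\Phi(\pi).
\]
So $H(A|V)$ is at most $\Lambda+2$ times the first term of \eqref{eq:decomposition}. Since $H(S|V)=H(A|V)+H(S|A,V)$, this and \eqref{eq:open} prove \eqref{eq:C1} with $\alpha=(\Lambda+2)K$.

\medskip\noindent
{\bf Step 3:} Fix $j$ and define the following functions of $(S,V)$:
\[
\theta=\Pr(Z^{(j)}=1\,|\,S,V),\qquad\xi=(1-2\theta)^2,\qquad\ell=-\ln P_{A|V}(A|V).
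\]
Let $Z'$ be a conditionally independent copy of $Z^{(j)}$ given $(S,V)$. Put $\Sigma'=\sigma_j(S)+Z'\cdot(1,A)$ and $B=\mathbf 1\{Z'\ne Z^{(j)}\}$. Then $(\Sigma',V)$ has the law of $(\Sigma_j,V)$, and $\Sigma_j+\Sigma'=B\cdot(1,A)$ by \eqref{eq:syndrome}. Hence
\begin{align}\label{eq:copy}
4H(\Sigma_j|V)\ge2H\big(B\cdot(1,A)\,\big|\,V\big)
\stackrel{(a)}{\ge}2\,\EE[B\ell]
\stackrel{(b)}{=}H(A|V)-\EE[\xi\ell].
\end{align}
Here (a) holds because, given $V$, each value $(1,\mathbf a)$ of $B\cdot(1,A)$ has probability at most $P_{A|V}(\mathbf a|V)$. Equality (b) holds because $\Pr(B=1|S,V)=2\theta(1-\theta)=(1-\xi)/2$. Next,
\begin{align}\label{eq:pinsker}
\EE[\xi\ell]\stackrel{(c)}{\le}L\Lambda\,\EE\xi+\EE\max\{\ell-L\Lambda,0\}
\stackrel{(d)}{\le}L\Lambda\,\EE\xi+\frac1e
\stackrel{(e)}{\le}2L\Lambda\,I(Z^{(j)};S,V)+\frac1e,
\end{align}
where (c) follows from $0\le\xi\le1$; (d) follows by applying \eqref{eq:elementary} with $c=M^{-L}$ to each of the $M^L$ values of $A$; and (e) is Pinsker's inequality for the uniform bit $Z^{(j)}$.

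The bits of $Z$ are independent, and $Z$ is independent of $S$. Therefore
\[
\sum_{j=1}^mI(Z^{(j)};S,V)\le I(Z;S,V)=I(Z;V|S)=I(Y;V|S).
\]
Averaging \eqref{eq:copy} and \eqref{eq:pinsker} over $j$, we obtain
\[
H(A|V)\le\frac4m\sum_{j=1}^mH(\Sigma_j|V)+\frac{2L\Lambda}mI(Y;V|S)+1 .
\]
Together with \eqref{eq:decomposition} and \eqref{eq:open}, this proves \eqref{eq:C2} with $(\beta,\gamma,\zeta)=(K,2L\Lambda/m,1)$. By \eqref{eq:sgap} and \eqref{eq:sdef}, Lemma \ref{lem:converse} now gives
\[
bL\Big(1+\frac{6\Lambda(\Lambda+2)}m\Big)\ge L\Lambda-m\ln2-\Big(1+\frac{2L\Lambda}m\Big)\eta-1,
\]
which is \eqref{eq:secret}.
\end{proof}

\subsection{Evaluation of the Bounds}\label{sec:evaluation}
We now choose the parameters and finish the proof of Theorem \ref{thm:main}. Since all prices are at least $1$, any bounded range of $k$ can be absorbed into the constants.

\begin{proof}[Proof of the lower bounds]
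\emph{Part (i).} For $\epsilon=0$, condition \eqref{eq:eta} holds with $\eta=w$. The right side of \eqref{eq:ternary} tends to infinity with $k$.

\medskip\noindent
\emph{Part (ii).} In the secret-sharing example take $k\geq2$ and
\begin{align}\label{eq:choice}
L=m=k^3,\qquad\eta=k^2 .
\end{align}
The numerator of \eqref{eq:secret} is then $k\ln2-O(1)$, and the denominator is $1+O(1/k)$. So every $(k^2,b)$-match has
\begin{align}\label{eq:kbound}
b\ge k\ln2-O(1).
\end{align}
By \eqref{eq:sgap}, $1+H(S)\le k^62^k$. Hence \eqref{eq:eta} holds whenever $k^42^k\le1/\epsilon$. The largest such $k$ satisfies $k\ln2\ge\ln\frac1\epsilon-4\ln\ln\frac1\epsilon-O(1)$. As $b_T(\epsilon)\ge b_2(\epsilon)$, this proves the lower bound in \eqref{eq:sharp}.

\medskip\noindent
\emph{Part (iii).} In the ternary example $1+H(S)\le2$. So \eqref{eq:eta} holds with $\eta=w$ whenever $2\epsilon\le e^{-2k^2}$. Taking the largest such $k$ in Proposition \ref{prop:ternary} gives
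\begin{align}\label{eq:lowerA}
b_2(\epsilon,C)\gtrsim\sqrt{\ln(1/\epsilon)},\qquad C\ge3 .
\end{align}
In the secret-sharing example take $L=2k$, $m=k^2$ and $\eta=1$. The numerator of \eqref{eq:secret} is then $\frac k2\ln2-O(1/k)$, and the denominator is $O(1)$. For large $k$, \eqref{eq:alphabet} and \eqref{eq:sgap} give $|\Xc|\le2^{3k^2}$ and $1+H(S)\le4^k$. Hence $b_2(\epsilon,C)\gtrsim k$ whenever $C\ge2^{3k^2}$ and $\epsilon\le4^{-k}$. That is,
\begin{align}\label{eq:lowerB}
b_2(\epsilon,C)\gtrsim\min\big\{\sqrt{\ln C},\ \ln(1/\epsilon)\big\}.
\end{align}
The right sides of \eqref{eq:lowerA} and \eqref{eq:lowerB} add up to at least the right side of \eqref{eq:classes}.
\end{proof}

\section{Application to Symmetric-Rate Codes}
We end with the symmetric rates $R_1=\dots=R_T=R$ used for the numerical and classification examples of \cite{mkz}. The natural overhead here is one extra layer: we compare stage $t+1$ with a single-stage code of rate $tR$. Let $b_T^{\rm sym}$ be the infimum of the $b\ge1$ such that, for every finite pair $(X,Y)$ and every $R>0$, some description satisfies
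\begin{align}\label{eq:symmetric}
I(Y;U^t)\le tR,\quad\forall t\in[T],\qquad\quad
\D(U^{t+1})\le b\,\D^*(tR),\quad\forall t\in[T-1].
\end{align}

\begin{corollary}
For every $T\ge2$,
\[
\ln T-4\ln\ln T-O(1)\;\le\; b_T^{\rm sym}\;\le\;\frac T{T-1}\ln T .
\]
\end{corollary}
\begin{proof}
For the upper bound, use \eqref{eq:nested} with $\rho_t=tR$. Applying \eqref{eq:Gamma} with $r=tR$ and $\epsilon=1/t$ gives
\[
\D(U^{t+1})\le\Big(1+\frac1t\Big)\ln(1+t)\,\D^*(tR).
\]
The factor increases with $t$, and equals $\frac T{T-1}\ln T$ at $t=T-1$.

For the lower bound we may assume that $T$ is large. Let $k$ be the largest integer with $3k^42^k\le T$, and take the secret-sharing example with the parameters \eqref{eq:choice}. Put
\[
R=k^2/2,\qquad t_1=\lceil H(F)/R\rceil,\qquad t_2=\lceil H(S)/R\rceil .
\]
Then $1\le t_1\le t_2$ and $t_2+1\le2k^42^k+2\le T$. The rates satisfy $(t_1+1)R\le H(F)+k^2$ and $(t_2+1)R\le H(S)+k^2$. Moreover, $\D^*(t_1R)\le\D(F)$ and $\D^*(t_2R)\le\D(S)$. So if \eqref{eq:symmetric} holds, then $(U^{t_1+1},U^{t_2+1})$ is a $(k^2,b)$-match. By \eqref{eq:kbound},
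\[
b\ge k\ln2-O(1)\ge\ln T-4\ln\ln T-O(1).\qedhere
\]
\end{proof}

\end{document}
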